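\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotically Optimal Latency of Spherical Bounded-Distance Decoding with Numerous Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate-compatible sphere-packing (RCSP) analysis predicts the latency of incremental redundancy on the AWGN channel by assuming that the spheres of a bounded-distance decoder pack perfectly. For $k$ nats sent in one-symbol increments over a channel of capacity $C$, the prediction exceeds $k/C$ by at most a constant. This paper drops the packing assumption and minimizes the latency of the same decoder over all codes. The SNR $\eta$ is fixed, each codeword obeys the power constraint at each decoding time, the radii are chosen in advance, and $k\to\infty$.

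With no limit on the number of transmissions, the least excess over $k/C$ is $\Theta(k^{3/4})$ for the RCSP radii and $\Theta(k^{1/2})$ for the best nondecreasing radii. For the best radii it is asymptotic to $5\bigl(\pi k/(108(\eta+2)C^3)\bigr)^{1/4}$. We also find the exact leading term when at most $m$ transmissions are allowed, for every fixed $m$ and every $m\ge\ln k$. The proofs combine a bound on the nearest wrong codeword, valid for every power-constrained code, with the solution of a planar quantization problem whose optimal cell is the L-tromino. The lower bounds do not apply to maximum-likelihood decoding.
\end{abstract}

\section{Introduction}

\subsection{Previous Work}
Feedback does not raise the capacity of a memoryless channel, but it shortens the delay needed to approach capacity. Polyanskiy et al.\ \cite{PPV} show that a single stop signal removes the square-root backoff of fixed-length coding. For the AWGN channel with a fixed number of decoding times, Yavas et al.\ \cite{YKE} use an information-density decoder to achieve a backoff that contains a nested logarithm.

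Chen, Seshadri and Wesel \cite{CSW} introduced RCSP as a code-independent model of such systems. The receiver uses a bounded-distance decoder, and its spheres are assumed to fill the output ball without overlap at every blocklength. Williamson et al.\ \cite{WCW} optimize this model for up to six transmissions. Chen, Divsalar and Wesel \cite{CDW}, whose paper is our starting point, bound its joint error probability for numerous transmissions. They find that one-symbol increments come very close to capacity. The model is developed further in \cite{CWSW}.

Perfect packings do not exist, and the convolutional code that matches RCSP in \cite{WCW} is decoded by maximum likelihood. This does not settle whether RCSP can be approached with its own decoder, because overlaps are harmless if the channel output rarely falls in them. Andrews and Dolinar \cite{AD} bound the error rate of bounded-distance decoding for a given code from its weight enumerator. We know of no earlier latency converse that covers all codes and takes this decoder into account.

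\subsection{Main Contribution}
This paper determines how well actual codes can perform in the system of \cite{CDW}. With no limit on the number of transmissions, the excess of the expected latency over $k/C$ is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
RCSP prediction & at most $1+1/(2C)$\\
Best code, RCSP radii & $\Theta(k^{3/4})$\\
Best code, best nondecreasing radii & $\Theta(k^{1/2})$\\
Best code, best radii & $(5+o(1))\bigl(\pi k/(108(\eta+2)C^3)\bigr)^{1/4}$\\
\hline
\end{tabular}
\end{center}
Thus no code attains the prediction. The square-root backoff can still be removed, but only with radii that rise and fall. With at most $m$ transmissions, where $\ln k\le m=o(\sqrt k)$, the least excess is asymptotic to an explicit multiple of $\sqrt{k/m}$.

The reason is that RCSP tracks one random quantity, the noise energy. We show that every code is subject to a second one, the output energy, which governs whether a wrong codeword enters the sphere. A decoding attempt then covers a quadrant of a plane, and choosing blocklengths and radii becomes a two-dimensional quantization problem.

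Several ingredients are classical. Our converse counts obtuse angles as in the packing bounds of Blichfeldt and Rankin \cite{Blichfeldt,Rankin}, around the MMSE-scaled output used by Erez and Zamir \cite{EZ}. The point-density calculation follows Zador \cite{Zador}. For lattices, the L-shaped cell and its constant go back to Wong and Coppersmith \cite{WC}. To treat arbitrary point sets we count the corners of staircase cells, an idea from work on coverings by triangles \cite{Jan,SX}.

\section{Problem Statement}
\label{sec:PS}
The channel adds i.i.d.\ $\mathcal N(0,1)$ noise. The message $W$ is uniform on $M$ values. We write $x^n$, $Z^n$ and $Y^n=x^n+Z^n$ for the first $n$ symbols of the transmitted codeword, the noise and the output. The SNR $\eta>0$ is fixed, and
\[
k=\ln M,\quad C=\tfrac12\ln(1+\eta),\quad n_0=\frac kC,\quad \alpha=\frac{\eta}{1+\eta},\quad V=\frac{\eta(\eta+2)}{2(1+\eta)^2}.
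\]

A \emph{scheme} consists of a codebook, blocklengths $N_1<\dots<N_m$ and radii $r_1,\dots,r_m$, all fixed in advance. The increments are $I_1=N_1\ge1$ and $I_i=N_i-N_{i-1}$. As in \cite{YKE}, every codeword satisfies $\|x^{N_i}\|^2\le N_i\eta$ for every $i$. Attempt $i$ \emph{succeeds} if $W$ is the only message whose codeword prefix lies within distance $r_i$ of $Y^{N_i}$. Let $\zeta_i$ be the event that it fails.

As in \cite{CDW}, error detection is ideal, each outcome is reported by one noiseless feedback bit, and transmission starts over after $m$ failures. The expected latency is defined as
\begin{equation}\label{eq:L}
\E L=\frac{\sum_{i=1}^m I_i\Pr\bigl(\bigcap_{j<i}\zeta_j\bigr)}{1-\Pr\bigl(\bigcap_{j\le m}\zeta_j\bigr)}.
\end{equation}
The probabilities are averaged over messages, which corresponds to relabeling the messages at random at each restart. Let $L^*(m,I)$ be the infimum of $\E L$ over schemes with at most $m$ attempts and $I_i\ge I$ for $i\ge2$. The value $m=\infty$ allows any finite number of attempts.

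We describe an attempt by two numbers $(u_i,v_i)$ and the channel by two processes $(A_n,B_n)$:
\begin{equation}\label{eq:coords}
u_i=\frac{r_i^2-N_i}{2},\qquad v_i=N_iC-k-u_i,\qquad
A_n=\frac{\|Z^n\|^2-n}{2},\qquad B_n=-\frac{A_n+\langle x^n,Z^n\rangle}{1+\eta}.
\end{equation}
The process $B_n$ measures a shortfall of output energy, since
\begin{equation}\label{eq:energy}
\|Y^n\|^2=(1+\eta)(n-2B_n)-(n\eta-\|x^n\|^2).
\end{equation}

RCSP uses the radii
\begin{equation}\label{eq:rcsp}
r_i^2=N_i(1+\eta)M^{-2/N_i}
\end{equation}
and declares success whenever $A_{N_i}\le u_i$. Since $e^t\ge1+t$, these radii have $v_i\le0$. So RCSP declares success at the latest when $nC-A_n\ge k$. This random walk has drift $C$ and steps at most $C+\frac12$. With an attempt after every symbol, Wald's identity bounds the predicted latency by $n_0+1+1/(2C)$.

All our lower bounds are proved for a more generous notion of success: the sphere contains the transmitted codeword and fewer than $\Lambda$ wrong ones, where $\Lambda$ is at most a fixed power of $k$. They therefore cover receivers that search the sphere and resolve a list of polynomial size. The upper bounds use $\Lambda=1$.

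Asymptotic statements refer to $k\to\infty$. Constants may depend on $\eta$ and on the exponent bounding $\Lambda$, but not on the scheme. ``With high probability'' (w.h.p.) means outside an event of probability $O(k^{-2})$. Let $n_\pm$ be the integers nearest to $n_0\pm\sqrt k\ln k$.

\section{Main Results}
All proofs are in the Appendix.

\subsection{The Nearest Wrong Codeword: One Transmission}
Fix a blocklength $n$ and an integer $1\le\Lambda<M$. Let $\|Z^n\|^2+2G$ be the squared distance from $Y^n$ to the $\Lambda$th nearest wrong codeword. For $\Lambda=1$, $G$ is the log-likelihood margin of the transmitted codeword. The following lemma limits this margin in every code.

\begin{lemma}\label{lem:margin}
There is a constant $c=c(\eta)$ such that, for any $M$ codewords in the ball $\|x\|^2\le n\eta$, any $g\in[0,n]$ and any $\gamma\in[1,n]$,
\[
\Pr\bigl(G>g,\ \ nC-A_n-B_n\le k+g-c(\gamma+g^2/n)\bigr)\le\Lambda(n+5)e^{-\gamma}.
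\]
\end{lemma}

\subsection{The Joint Error Event: $m$ Transmissions}
Define the quadrant event
\[
\mathcal S_i(\Delta)=\{A_{N_i}\le u_i,\ B_{N_i}\le v_i+\Delta\}.
\]

\begin{theorem}\label{thm:joint}
(a) There is a constant $c$ such that the following holds w.h.p.\ for every scheme. No attempt with $N_i<n_-$ succeeds, and every successful attempt with $N_i\le n_0+k^{3/4}$ satisfies $\mathcal S_i\bigl(c\ln k+c(N_i-n_0)^2/k\bigr)$.

(b) There is a random codebook that obeys the power constraint at every $n\in[n_-,n_+]$ and has the following property. For any blocklengths in this interval and any radii, w.h.p.\ every attempt that satisfies $\mathcal S_i(-k^{1/5})$ succeeds.
\end{theorem}

For blocklengths in $[n_-,n_+]$, every code therefore has
\[
\Pr\Bigl(\bigcap_{i\le j}\zeta_i\Bigr)\ge\Pr\Bigl(\bigcap_{i\le j}\mathcal S_i(\Delta)^c\Bigr)-O(k^{-2}),\qquad \Delta=O(\ln^2k).
\]
The random code satisfies the corresponding upper bound with $\Delta=-k^{1/5}$. Both bounds are uniform in the number of transmissions.

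An attempt $(u,v)$ takes place at time $n_0+(u+v)/C$ and serves the channel states below and to the left of it. This leads to a planar problem. For $p\in\R^2$ let $s(p)=p_1+p_2$, and for $P\subset\R^2$ let
\[
d_P(\xi)=\inf\{s(p-\xi):p\in P,\ p\ge\xi\text{ in both coordinates}\}.
\]
The lattice $\Gamma=\{(i,j)\in\mathbb Z^2:i\equiv j \bmod 3\}$ assigns to each of its points an L-tromino of area $3$, on which $d_\Gamma$ has mean $5/3$. When $\Gamma$ is scaled to point density $\nu$, the mean becomes $\kappa\nu^{-1/2}$, where $\kappa=5/\sqrt{27}$. Since
\[
\max_{\lambda\ge0}\bigl(\lambda-\tfrac4{25}\nu\lambda^3\bigr)=\kappa\nu^{-1/2},
\]
the next lemma shows that no point set does better in the limit of high density.

\begin{lemma}\label{lem:plane}
Fix a continuous probability density $f$ on $\R^2$, a continuous compactly supported function $\lambda\ge0$, and $R\ge1$. Let $\eps\to0$, and let $P=P_\eps$ be finite sets with $O(\eps^{-2})$ points in each bounded set. Then
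\[
\int f\min\Bigl(\frac{d_P}{\eps},2R\Bigr)\ge\int f\lambda-\frac4{25}\,\eps^2\sum_{p\in P}f(p)\lambda(p)^3-\frac1{R^2}\int f\lambda^3-o(1).
\]
\end{lemma}

\section{Application to RCSP}

\subsection{Sphere-Packing Radii and Nondecreasing Radii}
\begin{theorem}\label{thm:radii}
Minimize $\E L$ over all codebooks and blocklengths, with no limit on the number of attempts.

(a) With the RCSP radii \eqref{eq:rcsp}, the infimum is $n_0+\Theta(k^{3/4})$.

(b) With the radii also optimized, subject to $r_1\le r_2\le\cdots$, the infimum is $n_0+\Theta(k^{1/2})$.
\end{theorem}

\subsection{Optimized Radii}
Let $\ln_{(j)}$ denote the $j$-fold iterated logarithm, with $\ln_{(0)}k=k$.

\begin{theorem}\label{thm:fixed}
For every fixed $m\ge1$,
\[
L^*(m,1)-n_0\sim\Bigl(1+\frac{\sqrt{1+2\eta}}{1+\eta}\Bigr)\sqrt{\frac{k\ln_{(m)}k}{2C^3}}.
\]
\end{theorem}

In particular, for large $k$, plain ARQ with a well-chosen radius beats every scheme that uses the RCSP radii. Our principal result concerns numerous transmissions.

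\begin{theorem}\label{thm:many}
Let the integers $m$ and $I$ depend on $k$, with $\ln k\le m\le\infty$ and $1\le I\le\sqrt k/\ln k$. Let $S\sim\mathcal N(n_0,n_0V/C^2)$ and
\[
K=5\Bigl(\frac{\pi k}{108(\eta+2)C^3}\Bigr)^{1/4}.
\]
Then
\[
L^*(m,I)-n_0\sim K\,\min\Bigl\{\E\sqrt{J(S)}\ :\ J:\R\to[I,\infty),\ \int_\R\frac{dt}{J(t)}\le m\Bigr\}.
\]
\end{theorem}

Here $J(t)$ is the step size used near time $t$. The two extreme cases have closed forms.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:many},
\[
L^*(m,I)-n_0\sim
\begin{cases}
\dfrac{5\sqrt\pi}{2}\Bigl(\dfrac{\eta}{2(1+\eta)^2}\Bigr)^{1/4}\sqrt{\dfrac{k}{C^3m}} & \text{if } mI/\sqrt k\to0,\\[2ex]
K\sqrt I & \text{if } mI/\sqrt k\to\infty.
\end{cases}
\]
\end{corollary}

At the SNR of $2$ dB used in \cite{CDW}, $K\approx2.62\,k^{1/4}$ symbols, while RCSP predicts an excess below $2.1$ symbols for every $k$. The first figure is a leading term and should not be read as a finite-length bound.

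\section{Conclusions}
Under spherical bounded-distance decoding, no code escapes the overlap that RCSP ignores. The cost of this overlap is governed by a planar quantization problem. Solving it gives the exact leading term of the excess latency for every fixed $m$ and every $m\ge\ln k$. The asymptotically optimal schemes use their numerous attempts to scan over the radius as well as over time.

The lower bounds concern spheres of predetermined radius centered at the output. They do not apply to maximum-likelihood decoding or to spheres centered at the scaled output $\alpha Y^n$, so they are consistent with the simulations in \cite{WCW}. We have not determined the constants in Theorem~\ref{thm:radii}, or the leading term when $m\to\infty$ with $m<\ln k$.

\section*{Appendix}
The letters $c,c',c_1,c_2$ denote positive constants. We use three standard facts.

First, the Chernoff bounds for chi-square and Gaussian variables give, for any $x\in\R^n$ and $\gamma>0$,
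\begin{equation}\label{eq:chernoff}
\Pr\Bigl(\bigl|\|Z^n\|^2-n\bigr|+|\langle x,Z^n\rangle|>4\sqrt{(n+\|x\|^2)\gamma}+2\gamma\Bigr)\le4e^{-\gamma}.
\end{equation}

Second, let $\hat Y$ have density $p(\cdot|j)$ given $W=j$. Let $q$ be any density, and let $\mathcal L(y)$ be a list of at most $\Lambda'$ messages. Bounding $p$ by $Me^{-\gamma}q$ and summing over messages gives
\begin{equation}\label{eq:list}
\Pr\Bigl(W\in\mathcal L(\hat Y),\ \ln\frac{p(\hat Y|W)}{q(\hat Y)}\le k-\gamma\Bigr)\le\Lambda'e^{-\gamma}.
\end{equation}
For $\hat Y=Y^n$ and $q=\mathcal N(0,1+\eta)^{\otimes n}$, the logarithm equals
\begin{equation}\label{eq:info}
\imath_n=nC-A_n-B_n-\frac{n\eta-\|x^n\|^2}{2(1+\eta)}.
\end{equation}

Third, given the codeword, $(A_n,B_n)$ is a zero-mean martingale with independent increments. Rotating $x^n$ so that its coordinates are equal makes $(A_n,B_n)$ an i.i.d.\ sum. If $\|x^n\|^2=O(n)$, the Berry--Esseen theorem thus applies to $A_n$, $B_n$ and $A_n+B_n$ with error $O(n^{-1/2})$. If $\|x^n\|^2/n\to\eta$, the covariance per symbol tends to
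\[
\Sigma=\frac12\begin{pmatrix}1&-\frac1{1+\eta}\\[.5ex] -\frac1{1+\eta}&\frac{1+2\eta}{(1+\eta)^2}\end{pmatrix}.
\]
We write $\sigma_A^2$ and $\sigma_B^2$ for its diagonal entries. Its entries sum to $V$, and $\det\Sigma=V/(\eta+2)$.

\subsection*{Proof of Lemma~\ref{lem:margin}}
We drop the superscript $n$ and write $x_j$ for the codeword of message $j$. The plan is to show that a large margin lets a short list decode a noisier channel.

\emph{The list.} Given $y\in\R^n$, say that $i\ne j$ \emph{blocks} $j$ if
\[
\|y-x_i\|\le\|y-x_j\|\quad\text{and}\quad\langle\alpha y-x_i,\ \alpha y-x_j\rangle\ge0.
\]
Let $\mathcal L(y)$ consist of the messages blocked by fewer than $\Lambda$ others. Order its members by distance from $y$. Color them greedily with $\Lambda$ colors so that none shares a color with an earlier member that blocks it. Within one color, the vectors $\alpha y-x_j$ have pairwise negative inner products, and $\R^n$ holds at most $n+1$ such vectors \cite{Rankin}. Hence $|\mathcal L(y)|\le\Lambda(n+1)$.

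\emph{The noisier channel.} Let $x$ be the transmitted codeword, and put $e=\alpha Y-x=\alpha Z-(1-\alpha)x$. By \eqref{eq:chernoff}, outside an event of probability $4e^{-\gamma}$,
\begin{equation}\label{eq:typ}
E-2c_1\sqrt{n\gamma}\le\|e\|^2\le E,\qquad\langle Z,e\rangle\le n\alpha+c_1\sqrt{n\gamma},
\end{equation}
where $E=\alpha^2n+(1-\alpha)^2\|x\|^2+c_1\sqrt{n\gamma}=\Theta(n)$. Let $\phi\ge0$ solve $\phi(1+\alpha\phi)E=g$. Then $\phi=O(g/n)$, and $\phi$ depends on the message but not on the noise. Define
\[
\hat Y=Y+\phi e=(1+\alpha\phi)Y-\phi x,
\]
so that $\alpha\hat Y-x=(1+\alpha\phi)e$. For every other codeword $x'$,
\[
\|Y-x'\|^2-\|Y-x\|^2=\|\hat Y-x'\|^2-\|\hat Y-x\|^2+2\phi(1+\alpha\phi)\|e\|^2-2\phi\langle e,\alpha\hat Y-x'\rangle.
\]
If \eqref{eq:typ} holds and $x'$ blocks $x$ at $\hat Y$, the right side is at most $2g$. So \eqref{eq:typ} and $G>g$ together imply $W\in\mathcal L(\hat Y)$.

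\emph{Its information density.} We have $p(\hat Y|W)=(1+\alpha\phi)^{-n}(2\pi)^{-n/2}e^{-\|Z\|^2/2}$. Take $q=\mathcal N(0,1+\eta)^{\otimes n}$ and use $Y/(1+\eta)=Z-e$. Under \eqref{eq:typ},
\begin{align*}
\ln\frac{p(\hat Y|W)}{q(\hat Y)}
&=\imath_n-n\ln(1+\alpha\phi)+\phi\langle Z,e\rangle-\phi\|e\|^2+\frac{\phi^2\|e\|^2}{2(1+\eta)}\\
&\le nC-A_n-B_n-g+O(\phi\sqrt{n\gamma}+\phi^2n).
\end{align*}
The last term is $O(\gamma+g^2/n)$. For $c$ large enough, the event in the lemma and \eqref{eq:typ} therefore imply the event in \eqref{eq:list}. The total probability is at most $\Lambda(n+1)e^{-\gamma}+4e^{-\gamma}$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:joint}}
(a) Put $\gamma=\ln\Lambda+6\ln k$. By \eqref{eq:chernoff}, w.h.p.\ $|A_n|+|B_n|\le c_1\sqrt{k\ln k}$ at every attempt time $n\le2n_0$. For $n<n_-$ this gives $\imath_n\le k-\gamma$. Apply \eqref{eq:list} to the list of codewords in the sphere, taken to be empty when there are more than $\Lambda$. A union bound shows that w.h.p.\ all these attempts fail.

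For an attempt time $n\in[n_-,n_0+k^{3/4}]$, put $g_n=\lceil C|n-n_0|+c_1\sqrt{k\ln k}\rceil$. Then $nC-A_n-B_n\le k+g_n$. Apply Lemma~\ref{lem:margin} at every such $n$ and every integer $g\in[0,2g_n]$. W.h.p., in all these cases,
\[
G>g\quad\Longrightarrow\quad nC-A_n-B_n>k+g-\Delta_n,
\]
where $\Delta_n=c(\gamma+4g_n^2/n)=O(\ln k+(n-n_0)^2/k)$. Since $\Delta_n<g_n$ for large $k$, the choice $g=2g_n$ shows that $G\le2g_n$. If attempt $i$ succeeds at time $n$, then $0\le u_i-A_n<G$. The choice $g=\lfloor u_i-A_n\rfloor$ now gives $B_n<v_i+\Delta_n+1$.

(b) Let $\sqrt k\le h\le k^{4/5}$ and $w=h^{1/3}$. Draw the codewords independently, each from the i.i.d.\ $\mathcal N(0,\eta)$ law conditioned on
\begin{equation}\label{eq:tube}
-2w\le\|x^n\|^2-n\eta\le0\quad\text{whenever }|n-n_0|\le h.
\end{equation}
At the first such $n$, the walk $\|x^n\|^2-n\eta$ lies in the middle half of $[-2w,0]$ with probability at least $ck^{-1/2}$. By Donsker's theorem, from any point of the middle half it has probability at least $c'$ of staying in $[-2w,0]$ for $\lceil w^2\rceil$ steps and ending in the middle half. There are $O(w)$ such blocks, so \eqref{eq:tube} has probability at least $e^{-O(w)}$.

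For $|n-n_0|\le h$, the density of a length-$n$ prefix is therefore at most $e^{O(w)}(2\pi e\eta)^{-n/2}$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/n)^{n/2}$. So the expected number of wrong codewords in any ball chosen independently of them is at most
\begin{equation}\label{eq:ball}
Me^{O(w)}\bigl(\rho^2/(n\eta)\bigr)^{n/2}.
\end{equation}

Let $n=N_i$ and $\omega\in[0,1]$. We have the identity
\[
\|x'-\omega Y^n\|^2=(1-\omega)\|x'\|^2+\omega\|x'-Y^n\|^2-\omega(1-\omega)\|Y^n\|^2.
\]
By \eqref{eq:energy} and \eqref{eq:tube}, every codeword within $r_i$ of $Y^n$ thus lies in the ball about $\omega Y^n$ with
\begin{equation}\label{eq:lens}
\rho^2=\alpha r_i^2+(1+\eta)n(\omega-\alpha)^2+2(\omega-\alpha)u_i+2\omega(1-\omega)\bigl((1+\eta)B_n+w\bigr).
\end{equation}
A negative value means that there is no such codeword. For $\omega=\alpha$ we get $\rho^2\le\alpha(n+2u_i+2B_n+2w)$, so \eqref{eq:ball} is at most $\exp(B_n-v_i+O(w))$. Take $h=2\sqrt k\ln k$. Then $w=o(k^{1/5})$, and a union bound over attempts proves (b). \hfill$\blacksquare$

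The upper bounds below average the numerator and the denominator of \eqref{eq:L} over a random scheme. Some realization has $\E L$ no larger than the ratio of the two averages.

\subsection*{Proof of Lemma~\ref{lem:plane}}
\emph{One staircase.} Let $U$ be a union of $j\ge1$ rectangles of the form $[0,a]\times[0,b]$, and let $l\ge0$. We claim that
\begin{equation}\label{eq:stair}
\int_U(l-s(z))\,dz\le\psi(j)\,l^3,\qquad\psi(j)=\frac16\Bigl(1-\frac1{(2j+1)^2}\Bigr).
\end{equation}
Enlarging a rectangle with $a+b<l$ until $a+b=l$ can only increase the integral, so assume that $a+b\ge l$ for all of them. The integral equals $l^3/6$ minus the integral of $|l-s|$ over the symmetric difference of $U$ and the triangle $\{z\ge0,\ s(z)\le l\}$.

Every rectangle meets the hypotenuse in a segment. So the hypotenuse splits into at most $j$ segments that each lie in one rectangle and at most $j+1$ segments that miss $U$. Consider right triangles with axis-parallel legs built on these segments. The triangle above a segment of the first kind lies in $U$. The interior of the triangle below a segment of the second kind misses $U$, because all $a+b\ge l$. These triangles have disjoint interiors, and one with leg $l'$ contributes $l'^3/6$. Their horizontal legs sum to $l$, so convexity proves \eqref{eq:stair}. Since $\psi$ is concave, its tangent at $2$ gives
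\begin{equation}\label{eq:tangent}
\psi(j)\le\tfrac4{25}+\tfrac2{375}(j-2).
\end{equation}

\emph{Counting corners.} Let $P'=P\cup R\eps\mathbb Z^2$, so that $d_{P'}\le\min(d_P,2R\eps)$. Order $P'$ by $s$, breaking ties by the first coordinate. Assign each $\xi$ to the first $p\ge\xi$. The cell of $p$ is
\[
U_p=\{\xi\le p\}\setminus\bigcup_{q\text{ before }p}\{\xi\le q\}.
\]
It lies within distance $2R\eps$ of $p$. Up to its boundary, $p-U_p$ is a staircase made of some number $j_p\ge1$ of rectangles, with $j_p-1$ reflex corners.

A reflex corner of $U_p$ is the apex of a removed quadrant, and hence a point $q\in P'$. The cell contains $q+(\delta,\delta)$ for all small $\delta>0$, so $q$ is a reflex corner of only one cell. The function $h=f\lambda^3$ is uniformly continuous with compact support. Therefore
\[
\sum_{p\in P'}(j_p-1)h(p)\le\sum_{q\in P'}h(q)+o(\eps^{-2}).
\]
With \eqref{eq:tangent}, this gives $\eps^2\sum_{P'}\psi(j_p)h(p)\le\frac4{25}\eps^2\sum_{P'}h(p)+o(1)$.

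\emph{Summing over cells.} Inequality \eqref{eq:stair} with $l=\eps\lambda(p)$ reads
\[
\int_{U_p}\frac{d_{P'}}{\eps}\ge\lambda(p)|U_p|-\eps^2\psi(j_p)\lambda(p)^3.
\]
Multiply by $f(p)$ and sum over the points $p$ in the support of $\lambda$. The cells shrink and $d_{P'}/\eps\le2R$, so the left side sums to at most $\int f\,d_{P'}/\eps+o(1)$. The first term on the right sums to $\int f\lambda+o(1)$. Finally, the added grid contributes at most $R^{-2}\int h+o(1)$ to $\eps^2\sum_{P'}h$. The error terms depend on $P$ only through the bound on its number of points. \hfill$\blacksquare$

\subsection*{A Reduction for the Lower Bounds}
Let $T$ be the blocklength of the first successful attempt before a restart, with $T=\infty$ if there is none. For large $k$,
\begin{equation}\label{eq:trunc}
\E L\ge\E\min(T,3n_0/2).
\end{equation}
To prove this, assume $\E L\le2n_0$, since otherwise it is trivial. Put $p=\Pr(T<\infty)$. Then $\E L=\E\min(T,N_m)/p$, so $p\ge1/(2n_0)$. As $\Pr(T<n_-)=O(k^{-2})$, it follows that $N_m\ge n_-$ and $\E L\ge(1-o(1))n_0$. Now use
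\[
\E L=\E[T;\,T<\infty]+(1-p)(N_m+\E L).
\]

When we study $T$ up to some time, symbols after the last attempt up to that time are irrelevant, and we set them to zero. In the rest of this subsection that time is $n_+$, so $\|x^{n_+}\|^2\le n_+\eta$.

\emph{Low-energy codewords.} Call a codeword \emph{regular} if $\|x^{n_-}\|^2\ge n_-\eta-k^{3/4}$. Use \eqref{eq:list} with $q$ equal to $\mathcal N(0,1+\eta)$ in the first $n_-$ coordinates and $\mathcal N(0,k)$ in the others. For an irregular codeword, w.h.p.\ the logarithm at every attempt in $[n_-,n_+]$ is at most
\[
\imath_{n_-}+O(\sqrt k\ln^2k)\le k-ck^{3/4}.
\]
So the probability that the codeword is irregular and $T\le n_+$ is $O(k^{-2})$.

\emph{Regular codewords.} Fix a regular codeword. For $n\in[n_-,n_+]$ put
\[
\xi=\frac{(A_{n_-},B_{n_-})}{\sqrt{n_0}},\qquad D_n=\frac{(A_n,B_n)}{\sqrt{n_0}}-\xi.
\]
The process $D$ is independent of $\xi$. The energy spent after $n_-$ is $O(k^{3/4})$, so by \eqref{eq:chernoff}, w.h.p.\ $\max_n\|D_n\|\le k^{-1/10}$.

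From here on, $f$ is the density of $\mathcal N(0,\Sigma)$. The law of $\xi$ converges to $f$ in total variation, uniformly over regular codewords. Indeed, at length $n_-$ the pair $(\langle x,Z\rangle/\|x\|,\|Z\|^2)$ has the law of $(N,N^2+\chi^2_{n_--1})$, with $N$ an independent standard normal, and the standardized chi-square density converges in $L^1$ to the normal density.

Let $\Delta=O(\ln^2k)$ bound the slack in Theorem~\ref{thm:joint}(a) on $[n_-,n_+]$. Let $P$ be the set of points
\[
p_i=(u_i,v_i+\Delta)/\sqrt{n_0}-D_{N_i},\qquad N_i\in[n_-,n_+].
\]
Then $P$ is independent of $\xi$, and $\mathcal S_i(\Delta)$ is the event $\xi\le p_i$. Let $\tau$ be the first $N_i$ at which this event occurs, or $n_+$ if it never does. By optional stopping,
\[
C\,\E\tau-k=\E[\tau C-k-A_\tau-B_\tau].
\]
If $\xi\le p_i$ at $\tau=N_i$, the bracket equals $\sqrt{n_0}\,s(p_i-\xi)-\Delta$, which is at least $\sqrt{n_0}\,d_P(\xi)-\Delta$. Otherwise $\tau=n_+$, and by \eqref{eq:chernoff} the expected shortfall of the bracket below $\sqrt{n_0}$ is $o(1)$.

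Averaged over messages, the probability that the codeword is regular and $T<\tau$ is $O(k^{-2})$ by Theorem~\ref{thm:joint}(a). With \eqref{eq:trunc}, we obtain
\begin{equation}\label{eq:reduce}
C\,\E L-k\ge\sqrt{n_0}\,\min_x\E\bigl[\min(d_P(\xi),1)\mid x\bigr]-O(\ln^2k).
\end{equation}
The minimum is over regular codewords and is read as $1$ if there are none.

\subsection*{Proof of Theorem~\ref{thm:radii}}
(a) \emph{Lower bound.} The RCSP radii have $v_i\le0$. By Theorem~\ref{thm:joint}(a), w.h.p.\ a success by time $n_0+k^{3/4}$ requires $N_i\ge n_-$ and $B_{N_i}\le c_2\sqrt k$, for any sufficiently large constant $c_2$. Given any codeword, Berry--Esseen gives $\Pr(B_{n_-}>2c_2\sqrt k)\ge c'>0$. For $c_2$ large, Kolmogorov's inequality gives probability at least $\frac12$ to the independent event that $|B_n-B_{n_-}|\le c_2\sqrt k$ throughout $[n_-,n_0+k^{3/4}]$. So $\Pr(T>n_0+k^{3/4})\ge c'/3$. By \eqref{eq:trunc},
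\[
\E L\ge n_-+c'k^{3/4}/3-o(1)=n_0+\Omega(k^{3/4}).
\]

\emph{Upper bound.} Use the ensemble \eqref{eq:tube} with $h=2k^{3/4}\ln k$, so that $w=o(\sqrt k)$. Take $N_i=\lceil n_0+ik^{3/4}\rceil$ for $1\le i\le\ln k$. Then $Cik^{3/4}\le u_i=o(k)$. With $\omega=\alpha-u_i/(N_i(1+\eta))$, equation \eqref{eq:lens} gives
\[
\rho^2\le\alpha r_i^2-\frac{u_i^2}{N_i(1+\eta)}+O(|B_{N_i}|+w).
\]
If $|B_{N_i}|\le c\,i^2\sqrt k$ for a small constant $c$, then $\rho^2\le\alpha r_i^2-\Omega(\sqrt k)$. Since $M(\alpha r_i^2/(N_i\eta))^{N_i/2}=1$, the bound \eqref{eq:ball} is then $e^{-\Omega(\sqrt k)}$. By \eqref{eq:chernoff},
\begin{equation}\label{eq:geo}
\Pr(\zeta_i)=O(e^{-c'i^2}+k^{-2}).
\end{equation}
Substituting in \eqref{eq:L} gives $\E L\le n_0+O(k^{3/4})$.

(b) \emph{Lower bound.} We have $N_i-n_0=(u_i+v_i)/C$ and $r_i^2-n_0=2u_i+(u_i+v_i)/C$. These are linearly independent forms in $(u_i,v_i)$, and both are nondecreasing in $i$. Fix two discs such that, from any point of the first to any point of the second, one form strictly increases and the other strictly decreases. One of the discs contains no point $(u_i,v_i)/\sqrt{n_0}$. With probability bounded away from zero, $\xi$ lies near its center and every $p_i$ is within $o(1)$ of $(u_i,v_i)/\sqrt{n_0}$. Then $d_P(\xi)\ge c$, and \eqref{eq:reduce} gives $\E L\ge n_0+\Omega(\sqrt k)$.

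\emph{Upper bound.} Take $u_i=i\sqrt{n_0}$ and $N_i=\lceil n_0+2u_i/C\rceil$ for $1\le i\le(\ln k)^{3/4}$. The radii increase, and $v_i\ge u_i$. Theorem~\ref{thm:joint}(b) and \eqref{eq:chernoff} again give \eqref{eq:geo}, so $\E L\le n_0+O(\sqrt k)$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:fixed}}
Write $\ell_j=\ln_{(j)}k$, and let $Q$ be the Gaussian tail function. The claim is that $CL^*-k\sim(\sigma_A+\sigma_B)\sqrt{n_0\ell_m}$.

\emph{Upper bound.} Put $t_i=\sqrt{\ell_{m-i+1}}$ for $1\le i\le m+1$. For $i\le m$ take $(u_i,v_i)=\sqrt{n_0}(t_i+1)(\sigma_A,\sigma_B)$, rounding $v_i$ up so that $N_i$ is an integer. Theorem~\ref{thm:joint}(b) and Berry--Esseen give
\[
\Pr(\zeta_i)\le2Q(t_i)+O(k^{-1/2})=O(1/t_{i+1}).
\]
Since $I_{i+1}=O(\sqrt k\,t_{i+1})$ and $t_{m+1}=\sqrt k$, equation \eqref{eq:L} yields $\E L\le N_1+O(\sqrt k)$.

\emph{Lower bound.} The claimed bound is larger for smaller $m$. So it suffices to treat schemes with exactly $m$ attempts and $\E L\le n_0+O(\sqrt{k\ell_m})$. Put $N_{m+1}=\infty$ and
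\[
s_i=C\bigl(\min(N_i,3n_0/2)-n_0\bigr)/\sqrt{n_0},\qquad \pi_i=\Pr(T>N_i).
\]
By Theorem~\ref{thm:joint}(a), w.h.p.\ $C(n_0-T)^+\le\max_{n\le n_0}|A_n+B_n|+\Delta$. Doob's inequality gives $\E(n_0-T)^+=O(\sqrt k)$. Then \eqref{eq:trunc} and Markov's inequality give $\pi_i\,s_{i+1}^+=O(\sqrt{\ell_m})$.

We show by downward induction that $s_{i+1}=\Omega(\sqrt{\ell_{m-i}})$ for $1\le i\le m$. This is clear for $i=m$. If it holds for $i$, then
\begin{equation}\label{eq:pi}
\pi_i\le\ell_{m-i}^{-1/2+o(1)}.
\end{equation}
If $N_i>n_+$, then $s_i=\Omega(\ln k)$, which suffices. Otherwise, w.h.p.\ the first $i$ attempts all fail when the codeword is irregular or $s(\xi)>s_i+1$. By Berry--Esseen,
\[
\pi_i\ge Q\bigl((1+o(1))(s_i+1)/\sqrt V\bigr)-O(k^{-1/2}).
\]
With \eqref{eq:pi}, this gives $s_i=\Omega(\sqrt{\ell_{m-i+1}})$ and completes the induction.

In particular, \eqref{eq:pi} holds for $i=1$. Also $N_1\in[n_-,n_+]$, because $\pi_1\to0$ and $N_1\le\E L$. W.h.p.\ the first attempt fails if the codeword is irregular, if $A_{N_1}>u_1$, or if $B_{N_1}>v_1+\Delta$. Applying Berry--Esseen to the last two events separately gives
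\[
u_1\ge(1-o(1))\sigma_A\sqrt{n_0\ell_m},\qquad v_1\ge(1-o(1))\sigma_B\sqrt{n_0\ell_m}.
\]
Finally, $C\,\E L-k\ge CN_1-k=u_1+v_1$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:many} and Corollary~\ref{cor}}
\emph{Normalization.} Use the coordinates $s=\xi_1+\xi_2$ and $t=\xi_1-\E[\xi_1|s]$, with the expectation taken under $f$. This change of variables preserves area. It gives $f=f_1(s)f_2(t)$, where $f_1$ and $f_2$ are centered normal densities with variances $V$ and $1/(\eta+2)$. Put $F=\int f_2^{2/3}$. A normal density $\varphi$ of variance $\sigma^2$ satisfies
\begin{equation}\label{eq:norm}
\Bigl(\int\varphi^{2/3}\Bigr)^{3/2}=\Bigl(\frac{27\pi\sigma^2}{4}\Bigr)^{1/4},
\quad\text{so}\quad
\kappa F^{3/2}=5\Bigl(\frac{\pi}{108(\eta+2)}\Bigr)^{1/4}.
\end{equation}
Define
\[
\eps^2=\max\Bigl(\frac1m,\frac{IC}{\sqrt{n_0}}\Bigr),\qquad a_k=\frac{\eps^2\sqrt{n_0}}{IC},\qquad b_k=\eps^2m.
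\]
Then $ck^{-1/4}\le\eps\le c'(\ln k)^{-1/2}$ and $\min(a_k,b_k)=1$. It suffices to work along subsequences on which $(a_k,b_k)\to(a,b)\in[1,\infty]^2$. Let
\[
\Psi(a,b)=\min\Bigl\{\int f_1\mu^{-1/2}\ :\ 0<\mu\le a,\ \int\mu\le b\Bigr\}.
\]

The minimizer is $\mu_*=\min(a,\theta f_1^{2/3})$, where $\theta$ is set by $\int\mu_*=b$, and $\theta=\infty$ if $b=\infty$. To verify this, write
\[
H=f_1\mu_*^{-3/2}=\theta^{-3/2}+H_1,\qquad H_1=(a^{-3/2}f_1-\theta^{-3/2})^+.
\]
Since $H_1>0$ only where $\mu_*=a$, every feasible $\mu$ satisfies
\begin{equation}\label{eq:dual}
\int H\mu\le\theta^{-3/2}b+a\int H_1=\int H\mu_*,
\end{equation}
with the convention $0\cdot\infty=0$. Convexity of $\mu^{-1/2}$ then proves optimality, and $\int H\mu_*=\Psi(a,b)$. By this formula and dominated convergence, $\Psi(a_k,b_k)\to\Psi:=\Psi(a,b)$.

The substitution $\mu(s)=\eps^2\sqrt{n_0}\big/\bigl(CJ(n_0+s\sqrt{n_0}/C)\bigr)$ shows that the theorem is equivalent to
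\begin{equation}\label{eq:goal}
\frac{CL^*-k}{\eps\sqrt{n_0}}\to\kappa F^{3/2}\Psi.
\end{equation}
The corollary follows from $\Psi(\infty,1)=(\int f_1^{2/3})^{3/2}$, $\Psi(1,\infty)=1$ and \eqref{eq:norm}.

\emph{Lower bound.} In \eqref{eq:reduce}, condition on a path with $\max_n\|D_n\|\le k^{-1/10}$. The numbers $s(p_i)$ are uniformly within $o(1)$ of the numbers $(N_iC-k)/\sqrt{n_0}$. There are at most $b_k\eps^{-2}$ of the latter, spaced at least $\eps^2/a_k$ apart. Hence $P$ has $O(\eps^{-2})$ points in each bounded set.

Let $0\le\chi\le1$ be continuous with compact support, let $z>0$, and take
\[
\lambda=z\chi\,\mu_*(s)^{-1/2}f_2(t)^{-1/3}.
\]
Then $f\lambda^3=z^3\chi^3H(s)$. Use the count for the constant part of $H$ and the spacing for $H_1$. By \eqref{eq:dual},
\[
\eps^2\sum_{p\in P}f(p)\lambda(p)^3\le z^3\Psi+o(1).
\]
Apply Lemma~\ref{lem:plane}. Its integrand is bounded by $2R$, so convergence in total variation lets us replace $f$ by the law of $\xi$. Also $\ln^2k=o(\eps\sqrt k)$. Letting $k\to\infty$, then $R\to\infty$, then $\chi\uparrow1$, we obtain
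\[
\liminf\frac{CL^*-k}{\eps\sqrt{n_0}}\ge\Psi\Bigl(zF-\frac4{25}z^3\Bigr).
\]
The choice $z^2=25F/12$ gives $\kappa F^{3/2}\Psi$.

\emph{Upper bound: placing the points.} We build a random finite set $P$ in which a point $p$ stands for the attempt $(u,v)=\sqrt{n_0}\,p$. Fix a small $\beta>0$ with $1/\beta$ an integer. Put $\nu=\mu_*(s)f_2(t)^{2/3}/F$, so that $\int f\nu^{-1/2}=F^{3/2}\Psi$.

Cut a large $(s,t)$-rectangle $\Omega$ into finitely many rectangular patches. On each patch let $\nu'=(1-4\beta)\min\nu$. Choose the patches fine enough that
\[
\int_\Omega f\nu'^{-1/2}\le F^{3/2}\Psi+O(\beta).
\]
Stretch the two axes of $\Gamma$ by $\vartheta$ and $1/\vartheta$, where $1<\vartheta<1+\beta$ and $\vartheta^2$ is irrational. In each patch, place the points of a uniformly random translate of this lattice, scaled to density $\eps^{-2}\nu'$.

To cover the tails, add backup grids. For each $j\ge0$ with $2^j\le(\ln k)^{3/4}$, cut $[-2^j,2^j]^2$ into $q_j^2$ equal squares, where $q_j=\lceil\beta2^{-j}/\eps\rceil$, and add their upper right corners. This adds at most $3\beta^2\eps^{-2}+O(\ln\ln k)$ points. The lattice points number $(\int_\Omega\nu'+o(1))\eps^{-2}$. This integral is finite and at most $(1-4\beta)b$. So for large $k$ the total is at most $b_k\eps^{-2}=m$.

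\emph{Scheduling.} The blocklengths $n_0+\sqrt{n_0}\,s(p)/C$ will be made distinct multiples of $I$. These multiples correspond to slots on the $s$-axis with spacing $\eps^2/a_k$. Moving points to the right by at most $\delta$ increases $d_P$ by at most $\delta$.

Along each horizontal row of a lattice, the values of $s$ form an arithmetic progression. Successive rows are offset by the irrational fraction $(1+\vartheta^{-2})/3$ of its period. By Weyl's equidistribution theorem, the number of lattice points with $s$ in an interval of length $\beta\eps$ is at most
\[
\bigl((1-4\beta)\max\mu_*+o(1)\bigr)\beta/\eps,
\]
uniformly in the interval and the translates. Such an interval has $a_k\beta/\eps+O(1)$ slots. Partition the axis into these intervals, and move the lattice points of each one to distinct slots of the next. Each point moves by at most $2\beta\eps$.

Now group the intervals into intervals of length $\eps$. Each has at least $3\beta/\eps$ free slots. Each meets at most one antidiagonal of every backup grid, and so holds at most $\sum_jq_j\le2\beta/\eps+O(\ln\ln k)$ backup points. Move these to free slots of the next interval, by at most $2\eps$. The resulting set $P$ is an admissible schedule inside $[n_-,n_+]$.

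Two estimates follow. If $y\in\R^2$ lies in a patch, farther than a suitable multiple of $\eps$ from its boundary, then averaging over the translate gives
\begin{equation}\label{eq:in}
\E\,d_P(y)\le\eps\bigl((1+\beta)\kappa\,\nu'(y)^{-1/2}+2\beta\bigr).
\end{equation}
For all $\|y\|\le\frac12(\ln k)^{3/4}$, the smallest backup grid whose square contains $y$ gives
\begin{equation}\label{eq:out}
d_P(y)\le c\,\eps(1+\|y\|^2)/\beta.
\end{equation}

\emph{Latency.} Use the code of Theorem~\ref{thm:joint}(b), whose codewords are regular. Let $\tau$ be the first $n\ge n_-$ with $nC-k\ge A_n+B_n$, truncated at $n_+$. Put
\[
\xi^*=(A_\tau,B_\tau)/\sqrt{n_0},\qquad y=\xi^*+(\beta\eps,\beta\eps).
\]
The vector $\xi^*$ is independent of $P$ and converges in law to $f$. It has mean zero by optional stopping and bounded fourth moment by Doob's inequality.

By \eqref{eq:chernoff} and \eqref{eq:tube}, w.h.p.\ $|A_n|+|B_n|=O(\sqrt{k\ln k})$ and
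\begin{equation}\label{eq:mod}
|A_n-A_{n'}|+|B_n-B_{n'}|=O\Bigl(\sqrt{(|n-n'|+k^{1/5})\ln k}\Bigr)
\end{equation}
for all $n,n'\in[n_-,n_+]$. Call this event $\mathcal G$. On $\mathcal G$ we have $n_-<\tau<n_+$ and $\tau C-k=\sqrt{n_0}\,s(\xi^*)+O(k^{1/5})$.

On $\mathcal G$, let $p\in P$ attain $d_P(y)$. Its blocklength $N$ satisfies
\begin{equation}\label{eq:N}
NC-k=\sqrt{n_0}\bigl(s(\xi^*)+2\beta\eps+d_P(y)\bigr).
\end{equation}
By \eqref{eq:out}, $|N-\tau|=O(\eps\sqrt k\ln k)$ for fixed $\beta$. Since $\eps\sqrt k\ge ck^{1/4}$, both $k^{1/5}$ and the drift \eqref{eq:mod} between $\tau$ and $N$ are $o(\eps\sqrt k)$. The margin $\beta\eps\sqrt{n_0}$ in each coordinate therefore ensures $\mathcal S_i(-k^{1/5})$ for this attempt. By Theorem~\ref{thm:joint}(b), $T\le N$ w.h.p.

It remains to take expectations in \eqref{eq:N} on $\mathcal G$. By Cauchy--Schwarz, $\E[s(\xi^*);\mathcal G]=O(1/k)$. By \eqref{eq:out} and the moment bound, we can choose $\Omega$, after $\beta$, so large that $y\notin\Omega$ contributes at most $\beta\eps$. Values of $y$ near patch boundaries have vanishing probability and contribute $o(\eps)$. For the remaining values, \eqref{eq:in} applies. The exceptional events change \eqref{eq:L} by $O(1/k)$. Hence
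\[
\limsup\frac{CL^*-k}{\eps\sqrt{n_0}}\le\kappa F^{3/2}\Psi+O(\beta).
\]
Letting $\beta\to0$ proves \eqref{eq:goal}. \hfill$\blacksquare$

\end{document}
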